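\documentclass[twocolumn,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{An Axiomatic Classification of Fairness Measures\\ with Short Continuous Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which fairness measures can be computed exactly from short summaries of groups of users. The measures are defined on positive allocations of any number of resources. They are assumed to be continuous, consistent under changes of unit, invariant under replication of the population, and not decreased by averaging. We prove that if groups of some size $m$ have continuous summaries of $k<m$ real numbers, in populations of every size, then the measure is a function of at most $k$ statistics. Each statistic is an averaged sum of generalized powers or the maximum of a monomial over the users. No differentiability, additivity or aggregation formula is assumed.

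For a single resource, the shortest summary of $m$ users has exactly $\min\{m,D\}$ numbers, where $D\le\infty$ depends only on the measure. In this case, up to monotone transformations, the increasing measures with $D=1$ are the $\alpha$-fair utilities, and the scale-invariant measures with $D=2$ form a two-parameter family containing Jain's index, entropy and the min-max ratio. The Gini coefficient has $D=\infty$.
\end{abstract}

\section{Summarizing Fairness}

A group of $m$ users holds part of an allocation. \emph{How many numbers} must the group report so that the fairness of the whole allocation can be computed?

For an $\alpha$-fair utility~\cite{Mo}, one number is enough. Jain's index~\cite{Jain} needs two, the sum and the sum of squares. The min-max ratio also needs two, but they are extremes rather than sums. For the Gini coefficient, the obvious report is the entire list of rates. The answer decides whether a large network can evaluate a measure without passing per-user data upward.

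Axiomatic theories usually fix the answer in advance. Lan, Kao, Chiang and Sabharwal~\cite{Lan} let each group report its total and its own fairness value. Their Axiom of Irrelevance of Partition combines the reports by a prescribed formula, and power generators in that formula give a family $f_\beta$ that unifies many known measures. Shorrocks~\cite{Shorrocks} allows a general monotone formula but keeps the same report. What happens if groups may report other quantities, or ten numbers, or $\sqrt m$ numbers? Do powers appear because of the chosen formula, or because a short report exists at all? What changes when there are several resources?

We answer these questions without prescribing the content of the report or the way it is used. Four of our axioms are standard: Continuity, Unit Consistency, Replication and Monotonicity. The fifth, the Axiom of Compression, asks only that groups of \emph{some} size $m$ have exact, continuous summaries with fewer than $m$ numbers, however large the rest of the population is.

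Under the other four axioms, this small saving forces a rigid form. The measure depends on finitely many averages of terms such as $x^b\log^j x$, with $b$ possibly complex, and on finitely many extremes. The number of these statistics is exactly the length of the shortest summary of a large group. Hence summary length is either bounded or at least $m$ for every $m$; growth like $\log m$ or $\sqrt m$ never occurs. Moreover, on large groups no continuous encoding is shorter than one made of sums and maxima.

The classification places the familiar single-resource notions on one scale. One number gives $\alpha$-fairness. Two numbers and scale invariance give a two-parameter family, and the measures $f_\beta$ are its members for which one of the two numbers is the total throughput.

Section~II states the axioms and the main theorems, and Section~III derives properties of compressible measures. Sections~IV and~V treat summaries of one and two numbers. Section~VI varies the axioms, Section~VII discusses earlier theories, and Section~VIII concludes. Proofs are in the Appendix, and Table~\ref{tab:notation} lists the notation.

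\begin{table}[t]
\centering
\begin{tabular}{cl}
\hline\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$X=(0,\infty)^d$ & Bundles of $d$ resources\\
$\bx\in X^n$ & Allocation to $n$ users\\
$[\bx]$ & Empirical distribution $\frac1n\sum_i\delta_{x_i}$\\
$x^b$ & Monomial in a bundle, with exponent vector $b$\\
$s(m)$ & Shortest summary length for $m$ users\\
$D$ & Dimension of a fairness measure\\
$M_p$ & Power mean of order $p$\\
\hline\hline
\end{tabular}
\caption{Main notation.}\label{tab:notation}
\end{table}

\section{Axioms}

Each user receives a bundle in $X=(0,\infty)^d$, where $d\ge1$. A fairness measure is a real function $f$ on $\bigcup_{n\ge1}X^n$. For $t\in X$, the allocation $t\bx$ is obtained by multiplying every bundle by $t$, resource by resource.

\begin{definition}
For $n\ge m$, a \emph{summary} of $m$ users among $n$ is a continuous map $S:X^m\to\R^k$ such that
\[
S(\bx)=S(\bx')\ \Longrightarrow\ f(\bx,\by)=f(\bx',\by)
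\]
for all $\by\in X^{n-m}$. We write $s(m)$ for the least $k$ such that a summary exists for every $n\ge m$.
\end{definition}

The summary may depend on $m$ and $n$, so group sizes are not counted in its length. Nothing is assumed about the map that recovers $f$ from $S(\bx)$ and $\by$. Listing all bundles shows that $s(m)\le dm$.

\begin{enumerate}
\item[\textbf{1)}] \textit{Axiom of Continuity.} For each $n$, $f$ is continuous on $X^n$.

\item[\textbf{2)}] \textit{Axiom of Unit Consistency.} If $\bx,\bx'\in X^n$ and $f(\bx)=f(\bx')$, then $f(t\bx)=f(t\bx')$ for all $t\in X$.

\item[\textbf{3)}] \textit{Axiom of Replication.} For any number of copies, $f(\bx,\dots,\bx)=f(\bx)$.

\item[\textbf{4)}] \textit{Axiom of Monotonicity.} For every doubly stochastic matrix $P$, $f(P\bx)\ge f(\bx)$, where $(P\bx)_i=\sum_jP_{ij}x_j$.

\item[\textbf{5)}] \textit{Axiom of Compression.} For some $m$, $s(m)<m$.
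\end{enumerate}

Axiom~2 is a weak form of Zheng's unit consistency~\cite{Zheng}. It holds for \emph{scale-invariant} measures, those with $f(t\bx)=f(\bx)$. It also holds for objectives that reward efficiency, such as the average $\alpha$-fair utility, so indices and utilities are treated together. Axiom~3 is a normalization for most measures in use. For example, it is satisfied by $f_\beta/n$.

Axiom~4 is Kolm's multi-resource transfer principle~\cite{Kolm}. For $d=1$ it is Schur-concavity. Applied to a permutation and its inverse, it shows that $f$ is symmetric.

Axiom~5 takes the place of a partition formula. For one resource, any rule that computes $f$ from the size, total and fairness value of each part gives $s(3)\le2$.

\begin{definition}
A \emph{generalized polynomial} on $X$ is the real part of a finite sum of terms $P(\log x)\,x^b$. Here $P$ is a complex polynomial in $d$ variables, $b\in\mathbb C^d$, and $x^b=\exp\langle b,\log x\rangle$. \emph{Moment statistics} and \emph{extreme statistics} are, respectively, the functions
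\begin{equation}\label{eq:stat}
\frac1n\sum_{i=1}^n v(x_i)\qquad\text{and}\qquad\max_{1\le i\le n}x_i^{\,a},
\end{equation}
where $v$ is a generalized polynomial and $a\in\R^d\setminus\{0\}$.
\end{definition}

\begin{theorem}\label{th:rep}
(\textit{Representation.}) A measure satisfying Axioms 1--4 satisfies Axiom~5 if and only if
\begin{equation}\label{eq:rep}
f(\bx)=G\big(T_1(\bx),\dots,T_D(\bx)\big)
\end{equation}
for some function $G$ and finitely many moment or extreme statistics $T_j$, all independent of $n$. If $s(m)<m$, one can take $D=s(m)$.
\end{theorem}

We call the least $D$ in (\ref{eq:rep}) the \emph{dimension} of $f$, and put $D=\infty$ if there is no such representation.

\begin{theorem}\label{th:dim}
(\textit{Summary length.}) If $f$ satisfies Axioms 1--4 and has dimension $D$, then for every $m$,
\[
\min\{m,D\}\le s(m)\le\min\{dm,D\}.
\]
Thus $s(m)=D$ for all $m\ge D$. For one resource, $s(m)=\min\{m,D\}$ for all $m$.
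\end{theorem}

The axioms supply no sums or derivatives to work with. The proof therefore studies pairs of groups that can replace each other in every population, and asks what such replacements conserve. They may conserve sums of smooth functions, and they may keep users inside certain convex regions. A topological argument bounds the number of conserved quantities of both kinds, and Axiom~2 then forces the forms in (\ref{eq:stat}). The main step is a duality argument showing that $f$ can depend on nothing else.

\section{Properties of Compressible Measures}

Moment statistics of disjoint groups combine by size-weighted averaging, and extreme statistics combine by taking maxima. The two theorems therefore give the following.

\begin{corollary}
\textit{(Hierarchical computation.)} A measure satisfying Axioms 1--5 can be computed along any aggregation tree, with each node forwarding its group size and $D$ numbers. For a group of $m\ge D$ users, no shorter continuous summary works for all population sizes.
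\end{corollary}

Independence of the partition is thus a consequence of compression at one group size.

For one resource, the extreme statistics amount to the smallest and largest rates. For several resources, Axiom~4 restricts them as follows.

\begin{corollary}\label{cor:ext}
\textit{(Admissible extremes.)} In Theorem~\ref{th:rep}, the extreme statistics can be chosen so that each exponent $a$ either has no positive entry, or has exactly one positive entry and $\sum_ra_r\ge0$. Conversely, for each such $a$, the measure $-\max_ix_i^{\,a}$ satisfies Axioms 1--5.
\end{corollary}

The first kind records the least Cobb--Douglas utility of any user. The second records the largest ratio of one resource to a concave Cobb--Douglas aggregate of the others.

The theorems also give a test that uses only the effect of a small minority on $f$. By Axioms 3 and~4, we may regard $f$ as a function of the distribution $[\bx]$.

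\begin{corollary}\label{cor:test}
\textit{(Test for compression.)} Let $f$ satisfy Axioms 1--4. Suppose that an allocation $\by$ and a continuous function $\phi$ satisfy
\[
f\big((1-\theta)[\by]+\theta[\bx]\big)=f(\by)+\theta\int\phi\,d[\bx]+o(\theta)
\]
for every $\bx$, as rational $\theta\downarrow0$. If $\phi$ is not a generalized polynomial, then $s(m)\ge m$ for all $m$.
\end{corollary}

For example, $s(m)=m$ for one minus the Gini coefficient, one minus the Robin Hood ratio, and the share held by the poorest fraction $u\in(0,1)$ of the users.

Complex exponents do occur. Let $v(t)=t^2(2+\cos\log t)$, so that $v''\ge4-\sqrt{10}>0$, and let $\bar x$ be the mean rate. Then
\begin{equation}\label{eq:osc}
f(\bx)=-\frac1n\sum_i v(x_i/\bar x)
\end{equation}
is strictly Schur-concave and scale-invariant. It is computed from the averages of $x$, $x^2$, $x^2\cos\log x$ and $x^2\sin\log x$.

\section{Application 1: One Number and $\alpha$-Fairness}

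For one resource, let $M_p(\bx)=(\frac1n\sum_ix_i^p)^{1/p}$. As usual, $M_0$ is the geometric mean, $M_{-\infty}$ is the minimum, and $M_\infty$ is the maximum. The $\alpha$-fair utility orders allocations of a given size in the same way as $M_{1-\alpha}$.

\begin{theorem}\label{th:one}
(\textit{One number.}) Let $f$ satisfy Axioms 1--4 and $s(2)\le1$. Then, for some $a\in\R^d$, $f$ is a function of one of
\[
\frac1n\sum_ix_i^{\,a},\qquad\frac1n\sum_i\log x_i^{\,a},\qquad\max_ix_i^{\,a}.
\]
If $d=1$ and $f$ is strictly increasing on one-user allocations, then $f$ is a strictly increasing function of $M_{1-\alpha}$ for some $\alpha\in[0,\infty]$.
\end{theorem}

Power means are classically derived from an associativity or separability assumption~\cite{HLP,Cousins,Borst}. Here they form the lowest nontrivial level of the classification.

\section{Application 2: Two Numbers and\\ Generalized Jain's Indices}

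For $-\infty\le p\le1\le q\le\infty$, define
\begin{align*}
R_{p,q}&=M_p/M_q\qquad(p<q),\\
R_{1,1}&=\exp\Big(-\frac1n\sum_i\frac{x_i}{M_1}\log\frac{x_i}{M_1}\Big).
\end{align*}
These indices take values in $(0,1]$ and equal $1$ at equal allocations.

\begin{theorem}\label{th:two}
(\textit{Two numbers.}) Let $d=1$. A scale-invariant measure satisfies Axioms 1--4 and $s(3)\le2$ if and only if $f=G(R_{p,q})$ for some $-\infty\le p\le1\le q\le\infty$ and some continuous nondecreasing $G$. If it is not constant, its dimension is $2$.
\end{theorem}

For $\beta\ne0,1$, the measures of~\cite{Lan} can be written as
\[
\frac{f_\beta}{n}=\operatorname{sign}(1-\beta)\Big(\frac{M_{1-\beta}}{M_1}\Big)^{(1-\beta)/\beta}.
\]
With their limiting orderings, they fill the two edges $q=1$ and $p=1$ of the parameter region. The min-max ratio is the opposite corner. The next result explains what singles out the edges.

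\begin{corollary}\label{cor:total}
\textit{(Throughput and one more number.)} Let $d=1$, and let $f$ be scale-invariant and satisfy Axioms 1--4. Suppose that, for every $n\ge3$, three users among $n$ have a summary consisting of their total and one more number. Then $f=G(R_{p,q})$ with $p=1$ or $q=1$.
\end{corollary}

This is a version of Shorrocks' theorem~\cite{Shorrocks} in which the second number need not be the group's fairness value, and the combining rule need not be monotone or continuous. Table~\ref{tab:dim} collects the examples.

\begin{table}[t]
\centering
\begin{tabular}{llc}
\hline\hline
\textbf{Measure} & \textbf{Summary} & $D$\\ \hline
$\alpha$-fair utility & $M_{1-\alpha}$ & 1\\
Jain's index & $M_1,\ M_2$ & 2\\
Entropy index $R_{1,1}$ & $M_1,\ \frac1n\sum_ix_i\log x_i$ & 2\\
$f_\beta/n$, $\beta\neq0,1$ & $M_1,\ M_{1-\beta}$ & 2\\
Min-max ratio & $M_{-\infty},\ M_\infty$ & 2\\
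Gini, Robin Hood & All rates & $\infty$\\
\hline\hline
\end{tabular}
\caption{Dimensions of single-resource measures.}\label{tab:dim}
\end{table}

\section{Alternative Axioms}

Several of the assumptions cannot be dropped. If summaries may be discontinuous, one real number can encode any allocation. Without Axiom~2, the average of an arbitrary concave function has a one-number summary. Without Axiom~3, the combined share of the two poorest users has a three-number summary and depends on the second smallest rate.

Axiom~4 can be exchanged for a condition that expresses no preference for equality.

\begin{enumerate}
\item[\textbf{4$'$)}] \textit{Axiom of Negligible Minorities.} The measure is symmetric, and $f(\bx^j)\to f(\bx)$ whenever $[\bx^j]\to[\bx]$ weakly with all bundles in a fixed compact subset of $X$.
\end{enumerate}

\begin{theorem}\label{th:alt}
(\textit{Representation without monotonicity.}) With Axiom~4$'$ in place of Axiom~4, Theorems \ref{th:rep} and~\ref{th:dim} hold with moment statistics alone.
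\end{theorem}

\section{Related Axiomatic Theories}

The closest earlier work concerns decomposable inequality indices. Shorrocks~\cite{Shorrocks} shows that a continuous relative inequality index that aggregates monotonically from subgroup sizes, means and index values is a transform of a generalized entropy. Foster and Shneyerov~\cite{Foster} allow other representative incomes within an additive decomposition. Their class already contains, up to transformation, the indices $R_{p,q}$ with finite $p$ and $q$. Tsui~\cite{Tsui} treats several attributes, and Zheng~\cite{Zheng} treats unit consistency. These theories, like~\cite{Lan}, prescribe the kind of report a group makes. Theorem~\ref{th:rep} covers continuous reports of any content and any length below $m$.

Generalized polynomials also arise from invariance in sufficient statistics~\cite{Dynkin,Ferguson} and in Gorman's aggregation of demand~\cite{Gorman}. Continuous sufficient statistics are studied in~\cite{BNP}. Lemma~\ref{lem:V} is the classical argument from this literature. There the log-likelihood or the aggregate demand is a sum from the outset, whereas here the sums have to be derived.

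In computation, Abelson~\cite{Abelson} bounds smooth communication by the rank of a matrix of derivatives, and Pasteczka~\cite{Pasteczka} studies means computable with finitely many registers. Li, Nguyen and Woodruff~\cite{LNW} reduce turnstile streaming algorithms to linear sketches in a discrete model that includes deletions. The use of the Borsuk--Ulam theorem against continuous encodings follows~\cite{DHM,Wagstaff}. Invariant means are an established tool for functional equations~\cite{Szek}.

\section{Concluding Remarks}

Under Axioms 1--4, powers and extremes are forced as soon as some group can be summarized continuously by fewer numbers than it has users. The dimension of a measure is then the exact cost of summarizing a large group.

The results concern exact computation, positive allocations and one-way reports. Feedback changes the answer: the Robin Hood ratio is a sum once the mean has been broadcast. We have not determined $s(m)$ exactly when $d>1$ and $m<D$. We also do not know whether symmetry alone can replace Axiom~4.

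\appendix

\subsection{Proof of Theorems 1 and 2}

Assume Axioms 1--4. Then $f$ is a function on the set $\cP$ of finitely supported probability measures on $X$ with rational weights. It is continuous in the positions of the atoms when the weights are fixed. Convergence of measures means weak convergence. We write $\bx\subset W$ if every entry of $\bx$ lies in $W$.

Call $\lambda$ a \emph{spread} of $\nu$ if it is obtained by replacing each atom $y$ of $\nu$ by a distribution $\kappa(y,\cdot)$ with mean $y$. For $\nu,\lambda\in\cP$,
\begin{equation}\label{eq:spread}
\lambda\text{ is a spread of }\nu\ \Longrightarrow\ f(\lambda)\le f(\nu).
\end{equation}
Indeed, write $\nu=[\bx]$ and $\lambda=[\by]$ with $n$ users each. The matrix $P_{ij}=\kappa(x_i,\{y_j\})/(n\lambda(\{y_j\}))$ is doubly stochastic, and $\bx=P\by$.

Two groups of equal size are \emph{interchangeable}, written $\bx\sim\bx'$, if
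\begin{equation}\label{eq:swap}
f\big((1-\theta)\zeta+\theta[\bx]\big)=f\big((1-\theta)\zeta+\theta[\bx']\big)
\end{equation}
for all $\zeta\in\cP$ and all rational $\theta\in(0,1)$. By Axiom~2, $\bx\sim\bx'$ implies $t\bx\sim t\bx'$. In the coordinates $z=\log x$, the relation is therefore invariant under translations of $\R^d$.

\begin{lemma}\label{lem:BU}
If $s(m)\le k$ and $c$ is a continuous map from the sphere $\mathbb S^k$ to $X^m$, then $c(u)\sim c(-u)$ for some $u$.
\end{lemma}

\begin{IEEEproof}
The Borsuk--Ulam theorem says that a continuous map $\mathbb S^k\to\R^k$ takes equal values at some antipodal pair. For $n=j!\ge m$, it gives $u_j$ such that $c(u_j)$ and $c(-u_j)$ have the same summary among $n$ users. Pass to a subsequence with $u_j\to u$.

Fix $\zeta$ and $\theta$. For large $j$, the measure $(1-\theta)\zeta+\theta[c(u_j)]$ is the distribution of an allocation to $j!$ users that contains $\theta j!/m$ copies of $c(u_j)$. Replacing these copies one at a time by $c(-u_j)$ leaves $f$ unchanged. This proves (\ref{eq:swap}) for $c(\pm u_j)$. The weights in (\ref{eq:swap}) do not depend on $j$, so Axiom~1 gives (\ref{eq:swap}) for $c(\pm u)$.
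\end{IEEEproof}

\medskip\noindent\textit{Conserved sums.} A function $v$ is \emph{conserved} on a set $O\subset\R^d$ if $\sum_iv(z_i)=\sum_iv(z_i')$ whenever $\bz\sim\bz'$ and $\bz,\bz'\subset O$. Let $V$ be the vector space of germs at $0$ of smooth functions that are conserved on some ball about $0$. It contains the constants. Translating a pair $\bz\sim\bz'$ and differentiating shows that $V$ is closed under partial derivatives.

\medskip\noindent\textit{Conserved regions.} An \emph{invariant region} is a nonempty open convex set $W\subset X$ such that $\bx\subset W$ and $\bx\sim\bx'$ imply $\bx'\subset W$. Let $\Omega=\log W$. Call $p\in\partial\Omega$ \emph{regular} if $W$ has only one supporting hyperplane at $e^p$. We use two standard facts about convex sets, both preserved by the smooth change of coordinates.

First, if $p$ is regular with outer unit normal $a$, then near $p$ the set $\Omega$ is $\{p+z:\gamma(z)<0\}$, where
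\begin{equation}\label{eq:gamma}
\gamma(z)=\langle a,z\rangle+\eta(\pi z).
\end{equation}
Here $\pi$ is the orthogonal projection onto $a^\perp$, $\eta(0)=0$, and the Lipschitz constant of $\eta$ on a ball about $0$ tends to zero with the radius. Second, $p$ is regular if $\partial\Omega$ has a tangent hyperplane at $p$, or if $\Omega$ contains an open ball with $p$ on its boundary.

For $\bz$ near $0$ and small real $\sigma$, the translate $\bz+p-\sigma a$ lies in $\Omega$ exactly when $\max_i\gamma(z_i)<\sigma$. Since $W$ is invariant,
\begin{equation}\label{eq:max}
\max_i\gamma(z_i)=\max_i\gamma(z_i')
\end{equation}
for all $\bz\sim\bz'$ in a sufficiently small ball about $0$.

Let $N$ be the set of all these normals $a$, over all regular points of all invariant regions. Define
\[
D^*=(\dim V-1)+|N|\in\{0,1,\dots,\infty\}.
\]

\begin{lemma}\label{lem:lower}
For every $m$, $s(m)\ge\min\{m,D^*\}$.
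\end{lemma}

\begin{IEEEproof}
Suppose that $s(m)\le k$ and $k+1\le\min\{m,D^*\}$. Choose $v_1,\dots,v_r\in V$, linearly independent modulo constants, and distinct $a_1,\dots,a_e\in N$, with $r+e=k+1$. Let $\gamma_j$ be a function (\ref{eq:gamma}) belonging to $a_j$. Fix a ball $B$ about $0$ on which every $v_i$ is conserved and (\ref{eq:max}) holds for every $\gamma_j$.

We have $\gamma_j(\epsilon a_j)=\epsilon$, while $\gamma_j(\epsilon a_l)=\epsilon\langle a_j,a_l\rangle+o(\epsilon)$. Fix $\epsilon>0$ so small that all $\epsilon a_j$ lie in $B$ and $\gamma_j(\epsilon a_l)<\epsilon$ for $l\ne j$. Then fix a ball $B'\subset B$ about $0$ on which all $\gamma_j<\epsilon$.

The directional derivatives of $v=(v_1,\dots,v_r)$ at points of $B'$ span $\R^r$, since otherwise a nontrivial combination of the $v_i$ would be constant on $B'$. Choose $z_i\in B'$ and $w_i\in\R^d$, for $1\le i\le r$, such that the vectors $\partial_{w_i}v(z_i)$ form a basis.

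For $(\sigma,\tau)\in\R^e\times\R^r$, let $c(\sigma,\tau)$ be the group consisting of the points $(\epsilon+\sigma_j)a_j$, the points $z_i+\tau_iw_i$, and $m-k-1$ copies of $0$. Lemma~\ref{lem:BU} gives a point on any small sphere about the origin with $c(\sigma,\tau)\sim c(-\sigma,-\tau)$.

The maximum of $\gamma_j$ over $c(\sigma,\tau)$ is $\epsilon+\sigma_j$, so (\ref{eq:max}) gives $\sigma=0$. Conservation of $v$ then gives
\[
\sum_iv(z_i+\tau_iw_i)=\sum_iv(z_i-\tau_iw_i).
\]
The left side is injective in small $\tau$ by the inverse function theorem. Hence $\tau=0$, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:V}
Suppose $\dim V<\infty$. The germs in $V$ extend to a translation-invariant space of analytic functions on $\R^d$, which are generalized polynomials in $x=e^z$. Every smooth function conserved on a connected open set is the restriction of a member of this space.
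\end{lemma}

\begin{IEEEproof}
Let $v$ be the column vector of a basis of $V$. Then $\partial_rv=A_rv$ near $0$, with constant matrices $A_r$. These commute, because partial derivatives commute and the entries of $v$ are independent. Integration along rays gives $v(z)=\exp(\sum_rz_rA_r)v(0)$. This formula defines the extension and shows translation invariance. Decomposing into joint generalized eigenspaces writes each entry as a sum of terms $P(z)e^{\langle b,z\rangle}$.

Let $g$ be smooth and conserved on a connected open set $O$. For $p\in O$, the germ of $g(p+\cdot)$ lies in $V$. Hence $g$ agrees near $p$ with a member of the extended space. By analyticity and connectedness, that member does not depend on $p$.
\end{IEEEproof}

We identify $V$ with this space, in either system of coordinates.

\begin{lemma}\label{lem:N}
If $N$ is finite, every invariant region has the form $\{x\in X:x^a<c_a\text{ for all }a\in N\}$, with $c_a\in(0,\infty]$.
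\end{lemma}

\begin{IEEEproof}
Let $\Omega=\log W$, and assume $\Omega\ne\R^d$, since otherwise all $c_a=\infty$ will do.

We first show that $\partial\Omega$ is flat near each regular point $p$. The function $\eta$ in (\ref{eq:gamma}) is differentiable almost everywhere. Each point of differentiability near $0$ gives a regular point whose normal lies in $N$ and is close to $a$. Since $N$ is finite, that normal equals $a$. Thus $\nabla\eta=0$ almost everywhere near $0$, and the Lipschitz function $\eta$ vanishes there.

Next we show that $\Omega$ is convex. Let $\rho(z)$ be the distance from $z\in\Omega$ to $\partial\Omega$, attained at $p$. A ball in $\Omega$ touches $p$, so $p$ is regular, with normal $a=(p-z)/\rho(z)$. By flatness,
\[
\rho(z')\le\langle a,p-z'\rangle
\]
for $z'$ near $z$, with equality at $z$. A continuous function on an interval that has a touching local affine majorant at every point is concave. So $\rho$ is concave on each segment contained in $\Omega$, and is there at least its smaller endpoint value. The set of pairs in $\Omega\times\Omega$ whose segment lies in $\Omega$ is therefore relatively closed. It is also open and nonempty. Since $\Omega$ is connected, it is convex.

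A closed convex set with nonempty interior is the intersection of its supporting half-spaces at points where the supporting hyperplane is unique~\cite[Thm.~18.8]{Rock}. For $\overline\Omega$, these half-spaces have normals in $N$, with at most one for each normal. Taking interiors proves the lemma.
\end{IEEEproof}

The next lemma shows that equal moments can be explained, approximately, by exchanges of interchangeable groups.

\begin{lemma}\label{lem:syn}
Suppose $\dim V<\infty$. Let $\mu,\mu'\in\cP$ satisfy $\int v\,d\mu=\int v\,d\mu'$ for all $v\in V$. Let $Q\subset X$ be a compact convex set with both supports in its interior. Then there are $\nu_j,\nu_j'\in\cP$, supported in $Q$, such that
\[
\nu_j\to\mu,\qquad\nu_j'\to\mu',\qquad f(\nu_j)=f(\nu_j').
\]
\end{lemma}

\begin{IEEEproof}
Let $H$ be the real span of the measures $[\bx']-[\bx]$ with $\bx\sim\bx'$ and $\bx,\bx'\subset Q$. Let $\mathcal C$ be the convex set of pairs $(\nu,\nu')$ of finitely supported probability measures on $Q$, with real weights, such that $\nu'-\nu\in H$.

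\emph{Step 1: separation.} Suppose that $(\mu,\mu')$ is not in the weak closure of $\mathcal C$. Then there are continuous $\phi,\psi$ on $Q$ with
\begin{align}
\int\phi\,d\nu&\le\int\psi\,d\nu'\quad\text{on }\mathcal C,\label{eq:sep1}\\
\int\phi\,d\mu&>\int\psi\,d\mu'.\label{eq:sep2}
\end{align}
Taking $\nu=\nu'=\delta_y$ gives $\phi\le\psi$. On finitely supported signed measures $h$ on $Q$, the functional
\[
\Lambda(h)=\int\psi\,dh^+-\int\phi\,dh^-
\]
is therefore sublinear. It is nonnegative on $H$, by (\ref{eq:sep1}) applied to the normalized pair $(h^-,h^+)$. The Hahn--Banach theorem gives a linear functional that is at most $\Lambda$ and vanishes on $H$. Its values at point masses define a function $\chi$ that is conserved on $Q$ and satisfies $\phi\le\chi\le\psi$.

\emph{Step 2: smoothing.} The function $\chi$ need not be measurable, so we smooth it with an invariant mean. Every abelian group carries a positive, normalized, translation-invariant linear functional on all bounded functions~\cite{Greenleaf}. For a bounded function $g$ on $\R^d$ with bounded support, let $I(g)$ be such a mean of the periodization of $g$ on $\R^d/\mathbb Z^d$. Then $I$ is positive, linear and translation invariant. On continuous functions it is the Lebesgue integral, by uniqueness of Haar measure.

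Use logarithmic coordinates, and extend $\chi$ by zero outside $\log Q$. Choose a connected open set $O$ that contains both supports and has closure in the interior of $\log Q$. Let $\rho_\epsilon$ be a smooth probability density supported in the ball of radius $\epsilon$. For small $\epsilon$ and $z\in O$, put
\begin{align*}
\chi_\epsilon(z)&=I\big(y\mapsto\chi(z+y)\rho_\epsilon(y)\big)\\
&=I\big(y\mapsto\chi(y)\rho_\epsilon(y-z)\big).
\end{align*}
The first expression shows that $\chi_\epsilon$ is conserved on $O$. The second shows that it is smooth, since difference quotients of $\rho_\epsilon$ and its derivatives converge uniformly on a common bounded support. By Lemma~\ref{lem:V}, $\chi_\epsilon$ agrees on $O$ with a member of $V$.

Let $\phi_\epsilon$ and $\psi_\epsilon$ be defined in the same way. Positivity of $I$ gives
\[
\int\phi_\epsilon\,d\mu\le\int\chi_\epsilon\,d\mu=\int\chi_\epsilon\,d\mu'\le\int\psi_\epsilon\,d\mu'.
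\]
Letting $\epsilon\to0$ contradicts (\ref{eq:sep2}). Hence $(\mu,\mu')$ is a limit of pairs in $\mathcal C$.

\emph{Step 3: exchanges.} It remains to approximate each $(\nu,\nu')\in\mathcal C$ by pairs in $\cP$, supported in $Q$, with equal values of $f$. Write
\[
\nu'-\nu=\sum_l\theta_l\big([\by^l]-[\bx^l]\big),
\]
a finite sum with $\bx^l\sim\by^l$ and $\theta_l>0$. Let $Z\subset Q$ be a finite set containing all the atoms involved. Mix both measures with the same small multiple of the uniform distribution on $Z$. Then perturb the weights of $\nu$ and the coefficients $\theta_l$ to rational values, and define $\nu'$ by the displayed identity. The new pair is as close to the old one as we wish, lies in $\cP\times\cP$, and is positive on $Z$.

Pass from $\nu$ to $\nu'$ in $J$ rounds. In each round, add $(\theta_l/J)([\by^l]-[\bx^l])$ for each $l$ in turn. Every intermediate measure is within $O(1/J)$ of the segment from $\nu$ to $\nu'$, so for large $J$ its weights on $Z$ all exceed $\max_l\theta_l/J$. Each addition is then an instance of (\ref{eq:swap}), and $f(\nu)=f(\nu')$.
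\end{IEEEproof}

We cannot yet pass to the limit, because a vanishing fraction of users may change $f$. The next lemma confines such users to a region where they have little effect.

\begin{lemma}\label{lem:semi}
Let $\mu\in\cP$.
\begin{enumerate}
\item[(a)] If $\nu_j\to\mu$ in $\cP$ with supports in a fixed compact subset of $X$, then $\limsup f(\nu_j)\le f(\mu)$.
\item[(b)] For every $\epsilon>0$ there is an invariant region $W\supset\supp\mu$ with the following property. If $\nu_j\to\mu$ in $\cP$ with supports in a fixed compact subset of $W$, then $\liminf f(\nu_j)\ge f(\mu)-\epsilon$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We use the original coordinates. Write $\mu=\sum_i\mu_i\delta_{y_i}$, with distinct atoms and mean $\bar y$.

(a) Couple $Y_j$, of law $\nu_j$, with $Y$, of law $\mu$, so that $E|Y_j-Y|\to0$. The law of $E[Y_j\mid Y]$ has weights $\mu_i$ at points tending to $y_i$, and $\nu_j$ is a spread of it. Apply (\ref{eq:spread}) and Axiom~1.

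(b) \emph{Step 1: a reference spread.} Let $\sigma$ range over the $2d$ signed coordinate vectors. For $l=(h,\sigma)$, put
\[
\xi_l=y_h+\delta(y_h-\bar y)+\delta\sigma,\qquad\lambda_l=\frac{\mu_h}{2d}.
\]
For small $\delta>0$, the measure $\lambda$ with weights $\lambda_l$ at the points $\xi_l$ lies in $\cP$ and satisfies $f(\lambda)>f(\mu)-\epsilon$. The numbers
\[
P_{il}=\frac{\mathbf 1_{\{i=h\}}+\delta\mu_h}{2d(1+\delta)}
\]
are positive and satisfy
\[
\sum_lP_{il}=1,\quad\sum_lP_{il}\xi_l=y_i,\quad\sum_i\mu_iP_{il}=\lambda_l.
\]
The $\xi_l$ affinely span $\R^d$, so every $y_i$ is interior to their convex hull $L$. Choose an open convex set $W_0\supset\supp\mu$ with closure in the interior of $L$.

Call an open convex set $U\supset W_0$ with compact closure in $X$ \emph{good} if $\liminf f(\nu_j)\ge f(\lambda)$ for all sequences $\nu_j\to\mu$ in $\cP$ supported in $U$.

\emph{Step 2: $W_0$ is good.} For $y\in L$, choose a probability vector $w(y)$ with $\sum_lw_l(y)\xi_l=y$. Since $P_{il}>0$ and the $\xi_l$ affinely span $\R^d$, we may take $w$ affine near each $y_i$, with $w_l(y_i)=P_{il}$.

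Let $\nu_j\to\mu$ be supported in $W_0$, with mean $\bar y+h_j$. Then $h_j\to0$, and for large $j$ the vector
\[
e_j=(\lambda_l)_l-\int w(y-h_j)\,d\nu_j(y)
\]
is defined. It tends to zero and satisfies $\sum_le_{j,l}=0$ and $\sum_le_{j,l}\xi_l=0$.

Let $K$ be a small neighborhood of $\supp\mu$ on which the entries of $w(y-h_j)$ are bounded away from zero for large $j$. Distribute each atom $y$ of $\nu_j$ over the points $\xi_l+h_j$ with weights
\[
w(y-h_j)+\mathbf 1_K(y)\,e_j/\nu_j(K).
\]
For large $j$ this is a probability vector with barycenter $y$. The resulting measure is $\lambda$ shifted by $h_j$. By (\ref{eq:spread}) and Axiom~1, $W_0$ is good.

\emph{Step 3: enlarging a good set.} Let $U$ be good, and let $\bx\sim\bx'$ be groups of size $m$ with $\bx\subset U$. Let $U'$ be the set of convex combinations
\begin{equation}\label{eq:comb}
\theta_0y+\sum_{i=1}^m\theta_ix_i',\qquad y\in U,\quad\theta_0>0.
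\end{equation}
It is open and convex, contains $U$, and has the entries of $\bx'$ in its closure, which is compact in $X$. We claim that $U'$ is good.

Let $\nu_j\to\mu$ be supported in $U'$. Fix a compact neighborhood $K\subset U$ of $\supp\mu$, and let $\epsilon_j=1-\nu_j(K)\to0$. If $\epsilon_j=0$, leave $\nu_j$ unchanged. Otherwise apply two spreads.

First, write each atom outside $K$ in the form (\ref{eq:comb}) and spread it accordingly. The coefficients can be taken rational, since $U$ is open and $\theta_0>0$. This puts some mass in $U$, and puts a measure $\beta_j$ of mass less than $\epsilon_j$ on the entries of $\bx'$.

Second, let $\tau_j=m\epsilon_j[\bx']-\beta_j$. This is a nonzero positive measure. Write $|\tau_j|$ for its mass and $\bar\tau_j$ for its barycenter, and put $t_j=|\tau_j|/\nu_j(K)\to0$. Spread each original atom $y\in K$ to
\[
(1-t_j)\delta_{y'}+t_j\frac{\tau_j}{|\tau_j|},\qquad y'=\frac{y-t_j\bar\tau_j}{1-t_j}.
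\]
Here $y'-y\to0$ uniformly, so $y'\in U$ for large $j$.

All weights remain rational. The result is $(1-m\epsilon_j)\zeta_j+m\epsilon_j[\bx']$, where $\zeta_j\in\cP$ is supported in $U$ and tends to $\mu$. By (\ref{eq:spread}) and (\ref{eq:swap}),
\[
f(\nu_j)\ge f\big((1-m\epsilon_j)\zeta_j+m\epsilon_j[\bx]\big).
\]
The measures on the right are supported in $U$ and tend to $\mu$. This proves the claim.

\emph{Step 4: the region.} Let $W$ be the union of all sets obtained from $W_0$ by finitely many enlargements. An enlargement available for one set is available for any larger set and gives a larger result. Concatenating two sequences of enlargements thus shows that the family is directed. So $W$ is open and convex, and each of its compact subsets lies in one good set.

Finally, let $\bx\subset W$ and $\bx\sim\bx'$. For $t$ near $(1,\dots,1)$ we have $t\bx\subset W$ and $t\bx\sim t\bx'$, so Step~3 gives $t\bx'\subset\overline W$. Each entry of $\bx'$ is thus interior to $\overline W$, and lies in $W$ by convexity. Hence $W$ is invariant.
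\end{IEEEproof}

\medskip\noindent\textit{Completion of the proof.} Suppose $D^*<\infty$. Take the moment statistics of a basis of $V$ modulo constants, and the extreme statistics with $a\in N$. Call these $D^*$ statistics \emph{canonical}. Let $\mu,\mu'\in\cP$ agree on all of them.

Given $\epsilon>0$, take the region $W$ of Lemma~\ref{lem:semi}(b) for $\mu$. Since the extreme statistics agree, Lemma~\ref{lem:N} gives $\supp\mu'\subset W$. Choose a compact convex $Q\subset W$ with both supports in its interior. Lemmas \ref{lem:syn} and~\ref{lem:semi} give
\[
f(\mu)-\epsilon\le\liminf f(\nu_j)=\liminf f(\nu_j')\le f(\mu').
\]
Letting $\epsilon\to0$ and exchanging the two measures gives $f(\mu)=f(\mu')$. So $f$ is a function of the canonical statistics, and $D\le D^*$. This inequality is trivial if $D^*=\infty$.

In any representation (\ref{eq:rep}), the statistics of a group form a summary, so $s(m)\le D$. Lemma~\ref{lem:lower} then gives $\min\{m,D^*\}\le D$ for all $m$. Hence $D=D^*$, and Theorem~\ref{th:dim} follows.

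If $s(m)<m$, Theorem~\ref{th:dim} forces $D=s(m)$. Conversely, if $D<\infty$, then $s(D+1)\le D$. This proves Theorem~\ref{th:rep}.

\subsection{Proof of Corollary 2}

Let $a\in N$. By the flatness shown in Lemma~\ref{lem:N}, some open convex set coincides with $\{x:x^a<c\}$ near a point $y$ with $y^a=c$. Its tangent lines at $y$ do not enter it. For $\xi\perp a$ and small $t$, this means $\sum_ra_r\log(1+t\xi_r)\ge0$. Therefore
\[
\sum_ra_r\xi_r^2\le0\qquad\text{for all }\xi\perp a.
\]
If $a$ had two positive entries, a nonzero $\xi\perp a$ supported on them would violate this. If $a_1$ is the only positive entry, let $b=-\sum_{r>1}a_r$ and $\xi=(b,a_1,\dots,a_1)$. Then $a_1b(b-a_1)\le0$, so $b\le a_1$.

Conversely, let $a$ be of either kind. A Cobb--Douglas function with nonnegative exponents of sum at most $1$ is concave. Each sublevel set of $x^a$ is a superlevel set of such a function, or the region below the graph of a multiple of one, and so is convex. Averaging therefore cannot increase $\max_ix_i^{\,a}$. This gives Axiom~4, and the other axioms are immediate.

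\subsection{Proof of Corollary 3}

By (\ref{eq:swap}), $\phi$ is conserved on all of $X$. So are its mollifications in logarithmic coordinates. If $D<\infty$, they lie in $V$ by Lemma~\ref{lem:V}. A finite-dimensional space is closed under locally uniform limits, so $\phi\in V$. Thus if $\phi$ is not a generalized polynomial, $D=\infty$, and Theorem~\ref{th:dim} applies.

For the Gini coefficient and the share of the poorest fraction, take $\by=(1)$. For the Robin Hood ratio, take $\by=(\frac12,\frac32)$. In each case $\phi$ is a nonzero multiple of $|x-1|$ plus an affine function, which is not analytic. For (\ref{eq:osc}), the choice $\by=(1)$ gives $\phi=-v$ plus an affine function. The exponents $2\pm i$ therefore appear in its canonical statistics.

\subsection{Proof of Theorem 3}

By Theorem~\ref{th:rep}, $D\le1$. The first claim is immediate if $D=0$ or if the canonical statistic is an extreme. Otherwise $V$ is spanned by $1$ and a function $v$ with $\partial_rv=a_rv+c_r$. If $a=0$, then $v$ is affine in $z=\log x$. If $a\ne0$, equality of mixed derivatives gives $c=\kappa a$ for some $\kappa$, so $v+\kappa$ is a multiple of $x^a$.

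For $d=1$, it follows that $f=G(M_p)$ for some $p\in[-\infty,\infty]$. The function $G$ is $f$ on one-user allocations, so it is strictly increasing. Axiom~4, applied to complete averaging, gives $M_p\le M_1$. Hence $p\le1$.

\subsection{Proof of Theorem 4}

The mean $M_p$ is concave for $p\le1$, the mean $M_q$ is convex for $q\ge1$, and entropy is concave. All are symmetric. Sufficiency follows.

For necessity, assume $f$ is not constant. Theorem~\ref{th:rep} gives $D\le2$. If $D\le1$, then $f$ is a scale-invariant function of one power mean, and so is constant. Hence $D=2$. We call a transfer \emph{regressive} if it goes from a poorer user to a richer one. Regressive transfers do not increase $f$, and small transfers in the opposite direction do not decrease it.

\emph{Case 1: $|N|=2$.} The statistics are the minimum and the maximum. By scale invariance, $f$ is a function of $R_{-\infty,\infty}$.

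\emph{Case 2: $|N|=1$.} Suppose first that $f=G(R)$ with $R=M_p/M_\infty$ and $1<p<\infty$. Take $x_1<\dots<x_n$ with $n\ge3$. A transfer from user $1$ to user $2$ increases $R$ to first order. A transfer from user $1$ to user $n$ changes $\log R$ at the rate
\[
\frac{x_n^{p-1}-x_1^{p-1}}{\sum_ix_i^p}-\frac1{x_n}<0.
\]
Every value near $R(\bx)$ is thus reached both by a regressive transfer and by an opposite one. So $G$ is constant near $R(\bx)$. Then $f$ is constant on the connected set of strictly ordered allocations. By continuity, symmetry and replication it is constant everywhere, a contradiction. Hence $p\le1$.

If instead $R=M_{-\infty}/M_q$ with $-\infty<q<1$, a transfer from user $2$ to user $3$ increases $R$ to first order. A transfer from user $1$ to user $2$ changes $\log R$ at the rate
\[
\frac{x_1^{q-1}-x_2^{q-1}}{\sum_ix_i^q}-\frac1{x_1}<0.
\]
The same contradiction follows, so $q\ge1$.

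\emph{Case 3: $N$ is empty.} Now $f=G(T)$, where $T(\bx)=\frac1n\sum_i\mathbf v(x_i)$ and the two entries of $\mathbf v$ span $V$ modulo constants. The functions $xv'(x)$, $v\in V$, form a two-dimensional translation-invariant space in $\log x$. The derivatives $v'$ therefore range over one of the families
\begin{gather*}
Ax^{p-1}+Bx^{q-1}\quad(p<q),\qquad x^{p-1}(A+B\log x),\\
Ax^{p-1}\cos(\omega\log x+B)\quad(\omega>0),
\end{gather*}
with $A$ and $B$ arbitrary.

We claim that some $v\in V$ has a nondecreasing derivative taking both signs. Suppose not, and take $\bx$ at which $T$ has rank $2$. The derivative of $T$ under rescaling is $\sigma=\frac1n\sum_ix_i\mathbf v'(x_i)$. It depends only on $T(\bx)$, because $xv'\in V$ for $v\in V$.

The vectors $\pm\sigma$ and $\mathbf v'(b)-\mathbf v'(a)$, for $0<a<b$, positively span $\R^2$. Otherwise some nonconstant $v\in V$ would have $v'$ nondecreasing and $\sum_ix_iv'(x_i)=0$. The numbers $v'(x_i)$ are not all zero, by the rank assumption, so $v'$ would take both signs. Finitely many pairs $(a,b)$ suffice for the positive span.

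Add these pairs as new users to a large number of copies of $\bx$. Since $T$ has rank $2$ at $\bx$, a small common adjustment of the copies restores the value $T(\bx)$. Now apply regressive transfers within the added pairs, followed by a rescaling. The derivative of $T$ maps this cone of operations onto $\R^2$. Composing with a right inverse that is linear on each quadrant gives a continuous map $u\mapsto T(\bx)+u+o(|u|)$. By Brouwer's theorem, its image contains a neighborhood of $T(\bx)$. On that neighborhood $G\le f(\bx)$. The opposite transfers give $G\ge f(\bx)$ in the same way, so $f$ is constant near $\bx$.

The rank of $T$ is less than $2$ only when all ratios $x_i/x_1$ lie in a fixed discrete subgroup of $(0,\infty)$. For $n\ge3$, the remaining allocations form a connected dense set. Hence $f$ is constant, a contradiction. This proves the claim.

A nondecreasing $v'$ taking both signs is bounded away from zero near $0$ and near $\infty$. This requires $p\le1\le q$ in the first family and $p=1$ in the second, and it excludes the third. By scale invariance, $f$ is a function of $R_{p,q}$ in the first case and of $R_{1,1}$ in the second.

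In all cases, write $f=G(R_{p,q})$. Along the segment from any $\bx$ to the equal allocation with the same mean, both $R_{p,q}$ and $f$ are continuous and nondecreasing, and $R_{p,q}$ covers $[R_{p,q}(\bx),1]$. Hence $G$ is continuous and nondecreasing.

\subsection{Proof of Corollary 4}

We may assume that $f$ is not constant. Take $p$ and $q$ from the preceding proof, and suppose $p<1<q$. The canonical statistics are then equivalent to $M_p$ and $M_q$. By the definition of $V$ and by (\ref{eq:max}), interchangeable triples near $(1,1,1)$ have equal values of both.

At a triple of distinct rates, the gradients of $M_p$, $M_1$ and $M_q$ are linearly independent. So $(M_p,M_1,M_q)$ is injective near such a triple, which we choose close to $(1,1,1)$. Apply Lemma~\ref{lem:BU} to a small sphere about it, using the given summaries. The antipodal pairs in that proof have equal totals, and so does their limit. We obtain two distinct triples that agree in all three means, a contradiction.

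\subsection{Proof of Theorem 5}

Put $D^*=\dim V-1$. Lemmas \ref{lem:BU}, \ref{lem:V} and~\ref{lem:syn}, and Lemma~\ref{lem:lower} with $e=0$, use Axiom~4 only through symmetry. If $D^*<\infty$, Lemma~\ref{lem:syn} and Axiom~4$'$ show that distributions with equal moments in $V$ have equal values of $f$. The rest of the proof of Theorems \ref{th:rep} and~\ref{th:dim} is unchanged.

\end{document}
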